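\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\Pp}{\mathsf P}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\stagelead}[1]{\par\medskip\noindent\textit{#1}\quad}

\title{The Optimal Ensemble Length of\\ Agnostic Sample Compression for Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, and Wang showed that a class of fat-shattering dimension $d$ at scale $c\alpha$ has an $\alpha$-approximate agnostic compression scheme for squared loss of size $O(d\log^3(2/\alpha))$. Their decoder returns a median of $\Theta(\log(2/\alpha))$ members of the class. We prove that this ensemble is nearly as short as possible. Suppose the decoder may apply any rule to the predictions of $T$ members. Then some class forces it to use $d\,\alpha^{-1/(2\lceil T/2\rceil)}$ observations, up to logarithmic factors, under any prescribed budget of auxiliary bits. A median achieves size $d\,\alpha^{-1/\lceil T/2\rceil}$, again up to logarithmic factors. Hence the optimal ensemble length at total size $Kd$ is $\Theta(1+\log(1/\alpha)/\log K)$, for $K\ge\ln^4(1/\alpha)$ and $d\ge C\ln K$. In particular, polylogarithmic dependence on accuracy is impossible for proper schemes and for bounded ensembles. It is also impossible for convex combinations of any length. For binary classes, we show that the optimal exponent of $1/\alpha$ is exactly $\theta/\lceil T/2\rceil$ for a single constant $\theta\in[1/2,1]$, whose value we leave open.
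\end{abstract}

\section{Introduction}
A sample compression scheme describes a predictor by a few training observations and a few bits \cite{lw}. Attias, Hanneke, Kontorovich, and Sadigurschi \cite{ahks} asked whether agnostic squared-loss regression admits such a description of size $\fat(\F,c\alpha)\operatorname{polylog}(1/\alpha)$. Zhang, Yang, and Wang \cite{zyw} proved that it does. Their main observation is that average loss needs only $O(\log(1/\alpha))$ rounds of boosting, so the decoder can rebuild every function in the ensemble and return the median.

We ask whether that ensemble is necessary. A single member of the class attains nearly optimal loss, and one would prefer to recover it. Failing that, one might hope for an average, a median of three, or a better rule applied to a few members. Lower bounds for boosting do not settle this question. A compressor knows the whole class and may use its choice of observations to encode anything it likes.

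We show that each of these alternatives costs a power of $1/\alpha$. More generally, we determine up to a constant factor how many members must be combined at a given compression size.

\subsection{Main Results}
Throughout, $0<\alpha\le1/2$ and $L=\ln(1/\alpha)$. A scheme has \emph{ensemble length $T$} if each of its reconstructions has the form
\begin{equation}\label{eq:ensemble}
x\longmapsto\Phi(f_1(x),\ldots,f_T(x)),\qquad f_1,\ldots,f_T\in\F,\quad \Phi:[0,1]^T\to[0,1].
\end{equation}
Both the members and the rule $\Phi$ may depend arbitrarily on the code. Proper schemes have ensemble length one.

\stagelead{The cost of a short ensemble.}
The lower bound counts retained observations alone.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Let $T,d,b$ be integers with $1\le T\le L/C$, $d\ge CL/T$, and $b\ge0$. There is a finite binary class $\F$, with $\fat(\F,\gamma)\le d$ for all $\gamma>0$, for which every $\alpha$-approximate scheme with ensemble length $T$ and at most $b$ auxiliary bits retains at least
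\[
\frac{d}{CL^2}\;\alpha^{-1/(2\lceil T/2\rceil)}
\]
observations on some sample. This holds even if accuracy is required only on realizable samples.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
There are universal constants $c',C>0$ with the following property. Let $T,d\ge1$, and let $\varnothing\ne\F\subseteq[0,1]^\X$ satisfy $\fat(\F,c'\alpha)\le d$. Then $\F$ has an $\alpha$-approximate agnostic scheme of total size at most
\[
CdL^3\;\alpha^{-1/\lceil T/2\rceil}
\]
whose reconstruction is a median of at most $T$ members of $\F$.
\end{theorem}

\stagelead{The optimal length.}
Let $T^*(d,\alpha,K)$ be the least $T$ such that every nonempty class with $\fat(\F,c'\alpha)\le d$ has an $\alpha$-approximate scheme of ensemble length $T$ and total size at most $Kd$.

\begin{corollary}\label{cor:length}
There are universal constants $\alpha_0,C>0$ such that, for $\alpha\le\alpha_0$, $K\ge L^4$, and integers $d\ge C\ln K$,
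\[
T^*(d,\alpha,K)=\Theta\!\left(1+\frac{\ln(1/\alpha)}{\ln K}\right).
\]
The implied constants are universal.
\end{corollary}

Any general scheme of size $d\operatorname{polylog}(1/\alpha)$ must therefore combine $\Omega(L/\ln L)$ members, already when $d=O(\ln L)$. This many members suffice at size $dL^4$. The ensemble of \cite{zyw} can thus be shortened by a factor of order $\ln\ln(1/\alpha)$, and by no more, while keeping polylogarithmic dependence on accuracy.

\stagelead{The choice of aggregation rule.}
Section~\ref{sec:rules} gives two further results. Convex combinations of arbitrarily many members obey the same lower bound as a single member (Theorem~\ref{thm:average}). For binary classes, the optimal exponent at length $T$ is exactly the exponent at length one divided by $\lceil T/2\rceil$ (Theorem~\ref{thm:exponent}). We do not close the factor of two between the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper}.

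\subsection{Proof Overview}
We start from the random samples of Hanneke and Shaeiri \cite{hs}. Each has a unique consistent concept, and every other concept errs at exactly one point. Fewer than $k$ points do not identify the consistent concept, although the VC dimension is $O(\log k)$. These samples have length about $4^k$. A single error is then too small a fraction of the sample to give a useful bound for average loss.

The exponential length arises because each round of their construction adds three points for every existing point. We replace each triple by a copy of an auxiliary system of the same kind, and let all copies share one small set of new points. An expansion condition ensures that a few new points expose even fewer old ones. Using the output as the next auxiliary system reduces the length to $O(k^2\log^2k)$ (Proposition~\ref{prop:poly}).

To handle $2r$ members, we take disjunctions of at most $r$ points, together with their negations. Any $2r$ wrong concepts make identical predictions at two such inputs with opposite labels. No aggregation rule fits both inputs. The sample length is raised only to the power $r$, which gives Theorem~\ref{thm:lower}. The upper bound runs $2r-1$ rounds of boosting with weak error about $\alpha^{1/r}$.

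\section{Related Work}
\stagelead{Compression for regression.}
Hanneke, Kontorovich, and Sadigurschi \cite{hks} and Attias et al.\ \cite{ahks} compress real-valued classes by median boosting \cite{kegl}. Their ensemble lengths depend on the dual fat-shattering dimension. Zhang et al.\ \cite{zyw} remove that dependence. They also prove an $\Omega(\log(1/\alpha))$ lower bound, which measures numerical precision and disappears when auxiliary bits are free. Our upper bound uses their internal target, quantized constraints, and code layout, with a different weak-error level.

\stagelead{Proper and improper compression.}
For VC dimension $d$, majority votes give exact schemes of size $2^{O(d)}$ \cite{my} and $\widetilde O(d^2)$ \cite{cai}. Chernikov \cite{che} obtains proper schemes of size $2^{O(d)}$. The dimension in Theorem~\ref{thm:lower} must therefore be at least logarithmic in the lower bound.

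The closest work is that of Hanneke and Shaeiri \cite{hs}, who show that exact proper schemes can need $2^{\Omega(d)}$ observations. At accuracy $\alpha$, their construction yields $\Omega(\log(1/\alpha))$ observations for one member. This is compatible with a proper version of the theorem of \cite{zyw}. We take three ingredients from their paper: the three-test system of Section~\ref{sec:three}, the words and candidates of Section~\ref{sec:round}, and the method of counting patterns in Appendix~\ref{app:round}. We prove each in the form needed here. The general auxiliary system, the sharing of new tests, and the passage to ensembles are our additions. The first two are analogous to committees and player emulation in distributed computation \cite{bracha,hm}.

\stagelead{Ensembles in learning.}
Error reduction by a short majority vote goes back to Schapire \cite{schapire} and Freund \cite{freund}. Freund also bounds the number of rounds needed with an adversarial weak learner. Alon et al.\ \cite{aghm} show that other aggregation rules can save rounds for simple base classes. In realizable classification, a majority of three empirical risk minimizers already has optimal expected error \cite{ahlz}. Theorem~\ref{thm:lower} shows that no fixed number of members plays this role for compression.

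\section{Setting and Conventions}
Write $[n]=\{1,\ldots,n\}$. For a sample $S=((x_i,y_i))_{i=1}^N$ in $\X\times[0,1]$, put
\[
L_2(f,S)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2,\qquad \opt(S)=\inf_{f\in\F}L_2(f,S).
\]
The sample is \emph{realizable} if some member of $\F$ has loss zero.

\begin{definition}[Compression model \cite{zyw}]
A compressor maps $S$ to a code $(S',B)$, where $S'$ is a subsequence of $S$ and $B$ is a bit string. A decoder maps each code to a function $\hat f:\X\to[0,1]$. The total size is the largest value of $|S'|+|B|$. The scheme is $\alpha$-approximate if $L_2(\hat f,S)\le\opt(S)+\alpha$ for every $S$.
\end{definition}

Both maps are deterministic and may depend on $\F$ and $\alpha$. For a scheme of ensemble length $T$, we fix one representation \eqref{eq:ensemble} for each code.

The dimension $\fat(\F,\gamma)$ is the supremum of the integers $n$ for which there are inputs $x_1,\ldots,x_n$ and thresholds $\tau_1,\ldots,\tau_n$ with the following property. For each $\sigma\in\{\pm1\}^n$, some $f\in\F$ satisfies $\sigma_i(f(x_i)-\tau_i)\ge\gamma$ for all $i$. For a two-valued class, this is at most the VC dimension at every scale. We use the Sauer--Shelah lemma and Hoeffding's inequality in their standard forms.

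\section{The Lower Bound in Four Stages}
The first three stages build short samples whose consistent concept is hard to identify. The fourth turns failure to identify it into squared loss for every short ensemble.

\subsection{Start from a System with Three Tests}\label{sec:three}
\begin{definition}[Test system]
A test system $\Sigma$ with $m$ slots and $q$ colors consists of the following data.
\begin{itemize}
\item A finite set $H$ of \emph{concepts}, with a coloring $\pi:H\to\Z_q$.
\item Disjoint finite sets $X_1,\ldots,X_m$ of \emph{tests}. Each test \emph{rejects} a subset of $H$.
\item A set of \emph{lists} $\bx\in X_1\times\cdots\times X_m$. In each list, one concept, the \emph{target}, is rejected by no test. Every other concept is rejected by exactly one test.
\item For each $c\in\Z_q$, a distribution $\mu_c$ on lists whose target has color $c$.
\end{itemize}
\end{definition}

A list partitions $H$ into $m+1$ \emph{cells}, one for each slot and one for the target. Cells may be empty. A \emph{column} is a union of cells of one list. Given $M$ columns, possibly from different lists, each concept has a membership pattern in $\{0,1\}^M$. Let $p_\Sigma(M)$ be the largest fraction of $\{0,1\}^M$ realized in this way. The \emph{dimension} of $\Sigma$ is the largest $M$ with $p_\Sigma(M)=1$.

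For $I\subseteq[m]$, write $\bx_I=(x_i)_{i\in I}$. We call $I$ \emph{$\Lambda$-hiding} if there is a probability distribution $Q$ such that, for every $c$, the law of $\bx_I$ under $\mu_c$ is at most $\Lambda Q$ pointwise. Suppose $c$ is uniform and $\bx\sim\mu_c$. Any guess $\phi(\bx_I)\in H$ then satisfies
\begin{equation}\label{eq:guess}
\Pr\{\phi(\bx_I)\text{ is the target}\}\le\frac1q\sum_{c\in\Z_q}\Lambda\,Q\{\pi\circ\phi=c\}=\frac\Lambda q.
\end{equation}

Let $\Pp(m,k,v)$ denote the following statement. There is $\Lambda<\infty$ such that, for every $q\ge1$, some test system with $m$ slots and $q$ colors has dimension at most $v$, and all its sets of fewer than $k$ slots are $\Lambda$-hiding. Only the independence of $\Lambda$ from $q$ will matter. We always take $v$ to be a positive integer.

\begin{proposition}[After \cite{hs}]\label{prop:three}
$\Pp(3,2,8)$ holds.
\end{proposition}

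\subsection{Extend a System by One Round}\label{sec:round}
Assume $\Pp(n,s,v)$, with constant $\Lambda_0$. Let $\Sigma$ have $m$ slots and $q$ colors, and fix a map $\omega:[m]\times[n]\to[g]$. We construct a system $\Sigma'$ with $m+g$ slots and $q$ colors.

\stagelead{Names and words.}
For each $i\in[m]$, take an auxiliary system $\Gamma_i$ with $|X_i|$ colors from $\Pp(n,s,v)$. Identify its colors with the tests in $X_i$. Its concepts are called \emph{names}, and the name sets $\mathcal N_i$ are taken to be disjoint. A name \emph{excludes} $h\in H$ if its color, viewed as a test, rejects $h$.

Let $\mathcal E$ consist of all sets $E=\{e_1,\ldots,e_m\}$, with $e_i\in\mathcal N_i$, whose colors form a list of $\Sigma$. At most one name in $E$ excludes a given $h$. A \emph{word} is an element of $\Z_q^{\mathcal E}$. The new concepts are the pairs $(h,z)$ of an old concept and a word. The color of $(h,z)$ is $\pi(h)+\sum_E z_E$.

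For words $z\ne a$, the \emph{candidate} of $(h,z)$ relative to $a$ is a name that excludes $h$ and belongs to every $E$ with $z_E\ne a_E$. There is at most one candidate.

\stagelead{The new lists.}
Choose a list $\bx$ of $\Sigma$ and a word $a$. For each $i$, choose a list $G_i=(G_{i,u})_{u\in[n]}$ of $\Gamma_i$ whose target $e_i$ has color $x_i$. These choices define a new list. Each new test is identified with its slot and the data it shows.
\begin{itemize}
\item Slot $i\in[m]$ shows $e_i$ and $(a_E)_{E\not\ni e_i}$. It rejects $(h,z)$ exactly when $e_i$ excludes $h$ and $z_E=a_E$ for all $E\not\ni e_i$.
\item Slot $m+j$, for $j\in[g]$, shows $a$ and all $G_{i,u}$ with $\omega(i,u)=j$. It rejects $(h,z)$ when $z\ne a$ and one of these auxiliary tests rejects the candidate. Slot $m+1$ also rejects every $(h,z)$ with $z\ne a$ and no candidate. These slots reject nothing else.
\end{itemize}
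To define $\mu'_c$, draw $a$ uniformly and draw $\bx$ from $\mu_{c-\sum_Ea_E}$. Then draw the lists $G_i$ independently, each from the distribution of $\Gamma_i$ for color $x_i$.

A set $W\subseteq[g]$ of new slots \emph{exposes} the old slots in
\[
\partial W=\bigl\{i\in[m]:\omega(i,u)\in W\text{ for at least $s$ values of }u\bigr\}.
\]

\begin{proposition}[One round]\label{prop:round}
The construction gives a test system with the following properties.
\begin{enumerate}
\item[(a)] Every $I\subseteq[m]$ is $1$-hiding in $\Sigma'$.
\item[(b)] If $I\cup\partial W$ is $\Lambda$-hiding in $\Sigma$, then $I\cup(m+W)$ is $\Lambda\Lambda_0^m$-hiding in $\Sigma'$.
\item[(c)] For every $M\ge1$,
\[
p_{\Sigma'}(M)\le p_\Sigma(M)+2(m+1)^2(M+1)^{v+4}\exp(-M/72).
\]
\end{enumerate}
\end{proposition}

Old slots alone miss one letter of $a$. A new slot reveals $a$, but gives only bounded information about the old slots that remain unexposed. The loss in (c) is additive, so many rounds cost little dimension.

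\subsection{Share the New Slots and Iterate}
Call $\omega$ \emph{$k$-sparse} if $|\partial W|<|W|$ whenever $1\le|W|<k$. With such a map, each round increases by one the number of slots needed to identify the target, until that number reaches $k$. When $s$ is of order $\log k$ and $n=O(s^3)$, a random map is $k$-sparse with $g=O(k\log^2k)$. Running $k-1$ rounds gives the following bound.

\begin{proposition}[Polynomially many slots]\label{prop:poly}
There is a universal $C_1\ge1$ such that, for every $k\ge2$, $\Pp(m,k,v)$ holds with $m\le C_1k^2\ln^2k$ and $v\le C_1\ln k$.
\end{proposition}

\subsection{Make Every Short Ensemble Confuse Two Labels}\label{sec:lift}
Fix a test system and integers $r,D\ge1$. An input is a triple $(j,\bx_I,\sigma)$, where $j\in[D]$ is a \emph{block}, $\bx$ is a list, $|I|\le r$, and $\sigma\in\{0,1\}$. The class has one function for each $\mathbf h\in H^D$:
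\begin{equation}\label{eq:class}
f_{\mathbf h}(j,\bx_I,\sigma)=\sigma\oplus\ind{\text{some test in $\bx_I$ rejects }h_j}.
\end{equation}
Lists $\bx^1,\ldots,\bx^D$ define the sample
\begin{equation}\label{eq:sample}
\bigl((j,\bx^j_I,\sigma),\ \sigma\bigr),\qquad j\in[D],\quad |I|\le r,\quad\sigma\in\{0,1\},
\end{equation}
arranged in a fixed order of the indices $(j,I,\sigma)$. The tuple of targets realizes this sample.

Consider $2r$ members, none of which has the target as its $j$-th coordinate. Each of these coordinates is rejected in exactly one slot of $\bx^j$. Divide the rejecting slots into disjoint sets $I_0,I_1$ of size at most $r$. Each coordinate is rejected in exactly one of the two sets, so all $2r$ members satisfy
\begin{equation}\label{eq:confuse}
f(j,\bx^j_{I_0},0)=f(j,\bx^j_{I_1},1).
\end{equation}
Any rule $\Phi$ returns the same value $y$ at these two inputs. Their total squared loss is $y^2+(1-y)^2\ge1/2$.

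\begin{proposition}[From hiding to loss]\label{prop:lift}
Assume $\Pp(m,k,v)$. Let $r,D\ge1$, $b\ge0$, and $8(m+1)^r\le1/\alpha$. For a sufficiently large number of colors, the class \eqref{eq:class} has VC dimension at most $Dv$ and the following property. Every scheme with ensemble length $2r$, at most $b$ bits, and loss at most $\alpha$ on the samples \eqref{eq:sample} retains at least $Dk/(2r)$ observations on one of them.
\end{proposition}

Theorem~\ref{thm:lower} follows by taking $m$ close to $\alpha^{-1/r}$ and $D$ close to $d/v$.

\section{An Upper Bound from Short Medians}
A median of $2r-1$ predictions is inaccurate only where at least $r$ of them are. If each round has weighted error at most $\beta$, reweighting reduces the fraction of such positions to $(4\beta)^r$. We therefore take $\beta$ of order $\alpha^{1/r}$.

The sampling bound used in \cite{zyw} would then require the dimension at scale $\alpha\beta$. A covering estimate in the supremum norm keeps the scale proportional to $\alpha$.

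\begin{proposition}[Small weak error at a fixed scale]\label{prop:net}
There are universal $c_0,C>0$ with the following property. Let $d\ge1$, $\eta>0$, $\fat(\F,c_0\eta)\le d$, $f^*\in\F$, and $0<\beta\le1/2$. For every finitely supported distribution $P$ on $\X$, its support has a nonempty subset $V$ of size at most $Cd\beta^{-1}\ln^2(2/\beta)$ such that, for all $f\in\F$,
\[
\max_{x\in V}|f(x)-f^*(x)|\le\eta/2\quad\Longrightarrow\quad P\{|f-f^*|>\eta\}\le\beta.
\]
\end{proposition}

Appendix~\ref{app:upper} proves this proposition, Theorem~\ref{thm:upper}, and Corollary~\ref{cor:length}.

\section{Averages and Other Aggregation Rules}\label{sec:rules}
\stagelead{Averaging.}
For squared loss, the mean is a natural substitute for the median. With nonrealizable labels, however, the excess loss has a term that is linear in the prediction. Averaging does not reduce that term.

\begin{theorem}[Convex combinations]\label{thm:average}
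There is a universal $C$ with the following property. Let $L\ge C$, and let $d\ge CL$ and $b\ge0$ be integers. There is a finite class $\F\subseteq\{1/2,1\}^\X$, with $\fat(\F,\gamma)\le d$ for all $\gamma>0$, for which every $\alpha$-approximate scheme with at most $b$ bits and reconstructions in the convex hull of $\F$ retains at least $d\alpha^{-1/2}/(CL^2)$ observations on some sample.
\end{theorem}

\stagelead{The exact dependence on length.}
Let $K_T(d,\alpha)$ be the least total size that suffices, with ensemble length $T$, to achieve loss at most $\alpha$ on realizable samples for every binary class of VC dimension at most $d$. Its exponent at polylogarithmic dimension is
\[
\theta_T=\sup_{A\ge1}\ \limsup_{\alpha\to0}\ \frac{\ln\bigl(2+K_T(\ln^A(1/\alpha),\alpha)\bigr)}{\ln(1/\alpha)}.
\]

\begin{theorem}[One exponent governs all lengths]\label{thm:exponent}
We have $1/2\le\theta_1\le1$, and $\theta_T=\theta_1/\lceil T/2\rceil$ for every $T\ge1$.
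\end{theorem}

The proof attains $\theta_T$ by a majority vote. Thus no other rule gives a better exponent, and $2r$ members give the same exponent as $2r-1$.

\section{Conclusion}
Polylogarithmic dependence on accuracy in squared-loss compression requires an ensemble of $\Omega(\log(1/\alpha)/\log\log(1/\alpha))$ members, and the ensemble cannot simply be averaged. The obstruction does not come from numerical precision, and it persists under any prescribed budget of auxiliary bits. It does use the restriction that retained observations come from the sample.

The value of $\theta_1$ remains open. Our construction has about $k$ rounds with about $k$ new slots each. A test system with $k^{1+o(1)}$ slots and polylogarithmic dimension would show that the exponent in Theorem~\ref{thm:upper} is optimal for every fixed $T$.

\begin{thebibliography}{99}\small
\bibitem{ahlz} I.~Aden-Ali, M.~M.~H{\o}gsgaard, K.~G.~Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? \emph{COLT}, 2024.
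\bibitem{aghm} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran. Boosting simple learners. \emph{STOC}, 2021.
\bibitem{ahks} I.~Attias, S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Agnostic sample compression schemes for regression. \emph{ICML}, 2024; arXiv:1810.01864v2.
\bibitem{bracha} G.~Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. \emph{J.~ACM}, 34, 1987.
\bibitem{cai} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K.~Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
\bibitem{che} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
\bibitem{freund} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inform.\ Comput.}, 121, 1995.
\bibitem{hks} S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Sample compression for real-valued learners. \emph{ALT}, 2019.
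\bibitem{hs} S.~Hanneke and A.~Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
\bibitem{hw} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput.\ Geom.}, 2, 1987.
\bibitem{hm} M.~Hirt and U.~Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{J.~Cryptology}, 13, 2000.
\bibitem{kegl} B.~K\'egl. Robust regression by boosting the median. \emph{COLT}, 2003.
\bibitem{lw} N.~Littlestone and M.~K.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{my} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J.~ACM}, 63, 2016.
\bibitem{rv} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann.\ of Math.}, 164, 2006.
\bibitem{schapire} R.~E.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.
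\bibitem{zyw} G.~Zhang, Z.~Yang, and X.~Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
\end{thebibliography}

\appendix
\section{Order of the Proofs}
Appendix~\ref{app:systems} constructs the test systems, and Appendix~\ref{app:lower} derives both lower bounds from them. Appendix~\ref{app:upper} proves the upper bound independently, using one external covering estimate. Appendix~\ref{app:exponent} proves the relation between the exponents.

\section{Construction of the Test Systems}\label{app:systems}
\subsection{Proof of Proposition~\ref{prop:three}}
The construction and the hiding estimate are those of \cite[Lemma~3]{hs}.

\begin{proof}
For $u,w\in\Z_q^q$ and $i\in[q]$, put
\[
e_i(u,w)=(i,w_1,\ldots,w_i,u_i,\ldots,u_q).
\]
These tuples are the concepts, and $e_i(u,w)$ has color $u_i+w_i$. A triple $(u,w,\ell)$ with $\ell\in[q]$ defines a list with target $e_\ell$. The first test shows $(e_1,\ldots,e_{\ell-1})$ and rejects these concepts. The second does the same for $(e_{\ell+1},\ldots,e_q)$. The third shows $(e_1,\ldots,e_q)$ and rejects every concept outside this sequence.

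\stagelead{Hiding.}
Draw $(u,w,\ell)$ uniformly. Let $B_c$ be the event that $\ell$ is the first index of color $c$, and let $\mu_c$ be the law of the list given $B_c$. The $q$ colors are independent and uniform, so
\[
\Pr(B_c)=\frac{1-(1-1/q)^q}{q}\ge\frac1{2q}.
\]
The first test is determined by $(\ell,u,w_1,\ldots,w_{\ell-1})$, and the second by $(\ell,w,u_{\ell+1},\ldots,u_q)$. Given either collection, $u_\ell+w_\ell$ is uniform. The third test is determined by $(u,w)$, given which at most one value of $\ell$ satisfies $B_c$. Hence $B_c$ has probability at most $1/q$ given any one test. By Bayes' rule, every single slot is $2$-hiding.

\stagelead{Dimension.}
The indices at which two sequences $(e_i(u,w))_i$ and $(e_i(u',w'))_i$ agree form an interval. As a concept moves along one sequence, its cell in any given list therefore changes at most four times. For $M$ columns, the concepts on each of the $M$ underlying sequences give at most $4M+1$ patterns. All other concepts give one pattern. Since $1+9\cdot37<2^9$, the dimension is at most $8$.
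\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}
\begin{proof}
Fix a new list, built from $\bx$, $a$, and $(G_i)$. Let $h^*$ be the target of $\bx$.

If $z=a$, no new slot rejects $(h,z)$, and old slot $i$ rejects it exactly when $x_i$ rejects $h$. If $z\ne a$, old slot $i$ rejects $(h,z)$ exactly when the candidate is $e_i$. No auxiliary test rejects $e_i$. Any other candidate in $\mathcal N_i$ is rejected by exactly one $G_{i,u}$, so exactly one new slot rejects $(h,z)$. If there is no candidate, only slot $m+1$ rejects it.

Thus the list is valid and has target $(h^*,a)$. Under $\mu'_c$, this target has color $c$.

\stagelead{Part (a).}
We can also sample $\mu'_c$ in the following order. Draw a uniform color $\bar c$, then $\bx\sim\mu_{\bar c}$, then the lists $G_i$. Finally draw $a$ uniformly subject to $\sum_Ea_E=c-\bar c$. The law of $E^*=\{e_1,\ldots,e_m\}$ does not depend on $c$. Given $\bar c$ and $E^*$, the letters $(a_E)_{E\ne E^*}$ are independent and uniform. All tests in old slots are functions of $E^*$ and these letters. Their joint law is therefore the same for every $c$.

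\stagelead{Part (b).}
Put $I'=I\cup\partial W$. Let $Y$ consist of the whole list $G_i$ for $i\in I'$, and of the tests $G_{i,u}$ with $\omega(i,u)\in W$ for $i\notin I'$. The tests in the slots $I\cup(m+W)$ are functions of $(a,Y)$.

For $i\notin I'$, fewer than $s$ tests of $G_i$ occur in $Y$. Their law is at most $\Lambda_0Q_i$, where $Q_i$ does not depend on $x_i$. By independence, the law of $Y$ given $(a,\bx)$ is at most $\Lambda_0^m\,\nu(\bx_{I'},\cdot)$ for a probability kernel $\nu$ that depends on neither $a$ nor $c$. Given $a$, the law of $\bx_{I'}$ is at most $\Lambda Q$, by hypothesis. Since $a$ is uniform, the law of $(a,Y)$ is at most
\[
\Lambda\Lambda_0^m\cdot(\mathrm{Uniform}\otimes Q\nu).
\]
The distribution in parentheses does not depend on $c$.

\stagelead{Part (c): notation.}
We adapt the argument of \cite[Lemma~6]{hs}. Fix columns $A_1,\ldots,A_M$ of $\Sigma'$, coming from lists with words $a^1,\ldots,a^M$. Complementing a column preserves the number of patterns. We may thus assume that each column omits the cell of slot $m+1$. Then $(h,z)\in A_j$ implies that $z=a^j$ or that $(h,z)$ has a candidate relative to $a^j$.

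For a concept $(h,z)$ and a name $e$, let $J_e$ be the set of indices $j$ such that $z\ne a^j$ and the candidate relative to $a^j$ is $e$.

\stagelead{Concepts with some $|J_e|\ge M/12$.}
Write $j\sim_e j'$ if $a^j$ and $a^{j'}$ agree at all $E\not\ni e$. A nonempty $J_e$ is a class of $\sim_e$ with the set $\{j:a^j=z\}$ removed. If $a^j$ and $a^{j'}$ differ at $E$, then $j\sim_ej'$ forces $e\in E$, which holds for only $m$ names. So there are at most $1+m\binom M2$ distinct relations $\sim_e$. Each has at most $M$ classes, and the removed set has at most $M+1$ possible values. Altogether there are at most $(m+1)(M+1)^4$ possibilities for $J_e$.

Suppose $e\in\mathcal N_i$ and $j\in J_e$. The $j$-th bit of the pattern is determined by the cell of $e$ in the auxiliary list $G_i$ belonging to $A_j$. It therefore records whether $e$ lies in a fixed column of $\Gamma_i$. By the Sauer--Shelah lemma, the names have at most $m(M+1)^v$ patterns on these columns in total. Each choice of $J_e$ and of such a pattern fixes at least $M/12$ bits. The concepts in this case realize a fraction at most
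\[
(m+1)^2(M+1)^{v+4}\,2^{-M/12}
\]
of all patterns.

\stagelead{The remaining concepts.}
Suppose now that $|J_e|<M/12$ for all $e$. Fix $E\in\mathcal E$. If $(h,z)\in A_j$ and $a^j_E\ne z_E$, then the candidate relative to $a^j$ is the unique name in $E$ that excludes $h$. Consequently,
\begin{equation}\label{eq:few}
\bigl|\{j:(h,z)\in A_j,\ a^j_E\ne z_E\}\bigr|<M/12\qquad\text{for every }E\in\mathcal E.
\end{equation}
There are two cases, which depend only on $a^1,\ldots,a^M$.

First suppose that, for some fixed $E$, no value occurs more than $2M/3$ times among $a^1_E,\ldots,a^M_E$. Then $\{j:a^j_E\ne z_E\}$ is one of at most $M+1$ sets, each of size at least $M/3$. By \eqref{eq:few}, fewer than a quarter of the bits in this set equal one. Hoeffding's inequality bounds the fraction of such patterns by $(M+1)\exp(-M/24)$.

Otherwise there is a word $\bar z$ such that, for every $E$, more than $2M/3$ of the letters $a^j_E$ equal $\bar z_E$. If $z\ne\bar z$, apply \eqref{eq:few} at a letter where they differ. The pattern then has fewer than $M/3+M/12$ ones. Such patterns form a fraction at most $\exp(-M/72)$.

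It remains to count the concepts $(h,\bar z)$. If $\bar z=a^j$, membership in $A_j$ depends only on the cell of $h$ in the underlying old list. If $\bar z_E\ne a^j_E$ for some $E$, the candidate depends only on the cell of $h$ in the list formed by the colors of $E$. In both cases $\{h:(h,\bar z)\in A_j\}$ is a column of $\Sigma$. These concepts realize a fraction at most $p_\Sigma(M)$. Adding the bounds proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}
We first record the effect of repeated rounds and a sufficient condition for sparse maps.

\begin{lemma}[Iteration]\label{lem:iterate}
Assume $\Pp(n,s,v)$. Let $m_1=1$ and $m_t=m_{t-1}+g_t$ for $2\le t\le k$, where $g_t\ge1$. Suppose that for each such $t$ there is a $k$-sparse map $[m_{t-1}]\times[n]\to[g_t]$. Then $\Pp(m_k,k,v')$ holds with $v'=O(\ln(2m_k)+v\ln(2v))$.
\end{lemma}
\begin{proof}
Let $\Sigma_1$ have concept set $\Z_q$, the identity coloring, and one slot. Its list for color $c$ consists of a test that rejects every concept except $c$. The empty set is $1$-hiding, and $p_{\Sigma_1}(M)\le(M+1)2^{-M}$. Obtain $\Sigma_t$ from $\Sigma_{t-1}$ by Proposition~\ref{prop:round}.

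We claim that all sets of fewer than $t$ slots of $\Sigma_t$ are $\Lambda_t$-hiding, where $\Lambda_1=1$ and $\Lambda_t=\Lambda_{t-1}\Lambda_0^{m_{t-1}}$. Split such a set into old slots $I$ and new slots $W$. If $W$ is empty, use part (a). Otherwise
\[
|I\cup\partial W|\le|I|+|W|-1<t-1,
\]
and part (b) applies by induction. The constant $\Lambda_k$ does not depend on $q$.

Since $k\le m_k$, part (c) gives
\[
p_{\Sigma_k}(M)\le2(m_k+1)^3(M+1)^{v+4}\exp(-M/72).
\]
This is less than one when $M$ is a sufficiently large universal multiple of $\ln(2m_k)+v\ln(2v)$.
\end{proof}

\begin{lemma}[Sparse maps]\label{lem:sparse}
Let $s\ge2$, let $\lambda$ be a positive integer, and let $g=\lambda k$ and $m\le\lambda k^2$. A $k$-sparse map $[m]\times[n]\to[g]$ exists if
\begin{equation}\label{eq:sparse}
\mathrm e^2\lambda^2k\left(\frac{\mathrm en}{s\lambda}\right)^s\le\frac13.
\end{equation}
\end{lemma}
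\begin{proof}
Choose the values of the map independently and uniformly. For a fixed $W$ of size $t$, the events $i\in\partial W$ are independent. Each has probability at most $\binom ns(t/g)^s$. For $1\le t<k$, the probability that some $W$ of size $t$ exposes at least $t$ slots is at most
\[
\binom gt\binom mt\left[\binom ns\Bigl(\frac tg\Bigr)^s\right]^t
\le\left[\frac{\mathrm e^2gm}{t^2}\Bigl(\frac{\mathrm ent}{sg}\Bigr)^s\right]^t\le3^{-t}.
\]
The last step uses $s\ge2$ to replace $t$ by $k$ inside the brackets. These probabilities sum to less than one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We apply Lemma~\ref{lem:iterate} three times.

First use $\Pp(3,2,8)$ with $k=3$ and bijective maps, so that $g_t=3m_{t-1}$. These maps satisfy $|\partial W|\le|W|/2$. We obtain $\Pp(16,3,v_1)$ for an absolute constant $v_1$.

Next use $\Pp(16,3,v_1)$ with any $k\ge2$. Condition \eqref{eq:sparse} holds with $\lambda=Ak$ for a large universal integer $A$. Taking every $g_t=\lambda k$ gives $m_k\le\lambda k^2$. Thus $\Pp(m,k,O(\ln k))$ holds with $m\le Ak^3$.

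Finally, given $k\ge2$, put $s=\lceil\log_2k\rceil+2\ge3$. The second step supplies $\Pp(n,s,O(\ln s))$ with $n\le As^3$. Take $\lambda=A's^2$ for an integer $A'\ge10\mathrm eA$. Since $k\le2^s$ and $s^4\le5^s$, the left side of \eqref{eq:sparse} is at most
\[
\mathrm e^2A'^2(10\mathrm eA/A')^s\le\mathrm e^2(10\mathrm eA)^3/A'.
\]
This is at most $1/3$ for a large universal $A'$. The resulting system has at most $\lambda k^2=O(k^2\ln^2k)$ slots and dimension $O(\ln k)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:lift}}
\begin{proof}
For an input in block $j$, the concepts $h_j$ that give value one form a column. A shattered set therefore has at most $v$ inputs in each block, and the VC dimension is at most $Dv$. Each block of the sample has length
\[
N_0=2\sum_{i\le r}\binom mi\le2(m+1)^r.
\]
Let $\Lambda$ be the constant in $\Pp(m,k,v)$, and choose
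\[
q>2^{DN_0}\cdot2^{b+1}\cdot D\cdot2r\cdot\Lambda.
\]
This fixes the class. Now fix a scheme.

\stagelead{One sample defeats all short codes.}
Independently in each block, draw a uniform color $c$ and a list from $\mu_c$. Fix a set of sample positions and a string of at most $b$ bits. Together they define a random code. Call a block \emph{light} if it contains fewer than $k/r$ of the chosen positions.

Let block $j$ be light, and condition on the lists in the other blocks. The code then depends on $\bx^j$ only through a fixed set of fewer than $k$ slots. By \eqref{eq:guess}, the $j$-th coordinate of any one decoded member equals the target with probability at most $\Lambda/q$.

Take a union bound over position sets, strings, blocks, and the $2r$ members. By the choice of $q$, there is a sample with the following property. For every code taken from it with at most $b$ bits, no decoded member has the correct coordinate in any light block.

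\stagelead{The loss on this sample.}
Suppose the compressor retains fewer than $Dk/(2r)$ observations. Then more than $D/2$ blocks are light. By \eqref{eq:confuse}, each light block contributes at least $1/2$ to the total squared loss. Hence
\[
L_2(\hat f,S)>\frac{D/4}{DN_0}\ge\frac1{8(m+1)^r}\ge\alpha,
\]
which contradicts the accuracy of the scheme.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:parameters}
\begin{proof}
Put $r=\lceil T/2\rceil$ and $u=\alpha^{-1/(2r)}$. The assumptions give $C/2\le\ln u\le L/T$. Set
\[
k=\left\lfloor\frac{u}{4\sqrt{C_1}\ln u}\right\rfloor.
\]
For large $C$, we have $2\le k\le u$ and $k\ge u/(8\sqrt{C_1}\ln u)$. Proposition~\ref{prop:poly} gives $\Pp(m,k,v)$ with $m\le u^2/16$ and $v\le C_1\ln u\le d$. In particular,
\[
8(m+1)^r\le8(u^2/8)^r\le1/\alpha.
\]
Take $D=\lfloor d/v\rfloor\ge d/(2v)$. A scheme of ensemble length $T$ also has ensemble length $2r$. By Proposition~\ref{prop:lift}, it retains at least
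\[
\frac{Dk}{2r}\ge\frac{du}{32C_1^{3/2}\,r\ln^2u}\ge\frac{du}{CL^2}
\]
observations. The last step uses $r\ln^2u=L^2/(4r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}
\begin{proof}
Choose $m,k,v,D$ as in Appendix~\ref{app:parameters}, with $T=r=1$. The inputs are now pairs $(j,x)$ of a block and a test. For $\mathbf h\in H^D$, define
\[
f_{\mathbf h}(j,x)=\tfrac12+\tfrac12\ind{x\text{ rejects }h_j}.
\]
This class has fat-shattering dimension at most $Dv\le d$ at every scale. The sample consists of the $Dm$ inputs $(j,x^j_i)$, all labeled zero. Its optimal loss is $1/4$.

Represent each reconstruction by a distribution on $H^D$, with marginals $\nu_j$. Treat a most likely concept under $\nu_j$ as the decoder's guess in block $j$. For large $q$, the union bound in the proof of Proposition~\ref{prop:lift} gives a sample on which these guesses are wrong in every block with fewer than $k$ retained observations. In such a block, the target $h_j^*$ has $\nu_j(h_j^*)\le1/2$.

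Every other concept is rejected exactly once. Using $y^2\ge1/4+(y-1/2)$, we obtain
\[
\sum_{i=1}^m\hat f(j,x^j_i)^2\ge\frac m4+\frac{1-\nu_j(h_j^*)}2\ge\frac m4+\frac14.
\]
Every block contributes at least $m/4$. If fewer than $Dk/2$ observations are retained, the stronger bound applies in more than $D/2$ blocks. The excess loss then exceeds $1/(8m)>\alpha$. Finally, Appendix~\ref{app:parameters} shows that $Dk/2\ge d\alpha^{-1/2}/(CL^2)$.
\end{proof}

\section{Proofs of the Upper Bound and the Optimal Length}\label{app:upper}
\subsection{Proof of Proposition~\ref{prop:net}}
We use the following fixed-scale consequence of Rudelson and Vershynin \cite[Theorem~4.4]{rv}.

\begin{lemma}[External covering estimate]\label{lem:rv}
There are universal $c_0,C_0>0$ with the following property. If $1\le d\le n$ and $\mathcal G\subseteq[-1,1]^n$ satisfies $\fat(\mathcal G,c_0)\le d$, then $\mathcal G$ has a $1/8$-cover in the supremum norm of size at most $\exp(C_0d\ln^2(2n/d))$.
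\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
We follow the double-sampling argument for nets \cite{hw}. Let $g_f$ be $(f-f^*)/\eta$ truncated to $[-1,1]$. If these functions $c_0$-shatter a set with thresholds $\tau_i$, then $\F$ shatters it at scale $c_0\eta$ with thresholds $f^*(x_i)+\eta\tau_i$. Their dimension at scale $c_0$ is thus at most $d$. The same holds on any tuple of inputs, since a shattered set of coordinates cannot repeat an input.

Draw $2n$ independent inputs from $P$, where $n\ge\max\{d,8/\beta\}$. Let $V$ consist of the first $n$. If $V$ fails, some $f$ has $|g_f|\le1/2$ on $V$ and $P\{|g_f|=1\}>\beta$. By Chebyshev's inequality, with conditional probability at least $1/2$, this $f$ has $|g_f|=1$ at $\beta n/2$ or more of the last $n$ inputs.

To bound the probability that some $f$ has both properties, fix the $2n$ inputs and a cover from Lemma~\ref{lem:rv}. Independently for each $i\le n$, swap inputs $i$ and $n+i$ with probability $1/2$. A cover element near $g_f$ has absolute value at least $7/8$ at $\beta n/2$ or more coordinates. It has absolute value at most $5/8$ on the first half, so all those coordinates must land in the second half. For a fixed cover element, this has probability at most $2^{-\beta n/2}$. Therefore
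\[
\Pr\{V\text{ fails}\}\le2\exp\bigl(C_0d\ln^2(4n/d)\bigr)\,2^{-\beta n/2}.
\]
The right side is less than one when $n$ is a large universal multiple of $d\beta^{-1}\ln^2(2/\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The next lemma is the usual multiplicative-weights estimate.

\begin{lemma}[Few rounds]\label{lem:boost}
Let $0<\beta<1$ and $B_1,\ldots,B_{2r-1}\subseteq[N]$. Put $w_t(i)=\beta^{-|\{t'<t\,:\,i\in B_{t'}\}|}$. If $w_t(B_t)\le\beta\,w_t([N])$ for every $t\le2r-1$, then at most $(4\beta)^rN$ indices belong to $r$ or more of the sets.
\end{lemma}
\begin{proof}
Each round at most doubles the total weight, so the final total is at most $4^rN$. An index in $r$ or more sets has final weight at least $\beta^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
r=\min\{\lceil T/2\rceil,\lceil L\rceil\},\qquad\eta=\alpha/4,\qquad\beta=\tfrac14(\alpha/4)^{1/r},\qquad c'=c_0/4.
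\]
Then $2r-1\le T$ and $\alpha^{-1/r}\le\mathrm e\,\alpha^{-1/\lceil T/2\rceil}$. Fix a well-order of $\F$ and a grid of $O(1/\eta)$ values that approximates $[0,1]$ to within $\eta/4$. Make all choices below by fixed rules.

\stagelead{The ensemble.}
Given $S$, choose $f^*\in\F$ with $L_2(f^*,S)\le\opt(S)+\alpha/4$. Let $\tilde y(x)$ be a nearest grid value to $f^*(x)$. In round $t\le2r-1$, give position $i$ probability proportional to $w_t(i)$, and take a set $V_t$ of sample inputs from Proposition~\ref{prop:net}. Let $f_t$ be the least member of $\F$ within $\eta/4$ of $\tilde y$ on $V_t$. Such a member exists, since $f^*$ qualifies.

The function $f_t$ is within $\eta/2$ of $f^*$ on $V_t$. Hence $B_t=\{i:|f_t(x_i)-f^*(x_i)|>\eta\}$ satisfies the hypothesis of Lemma~\ref{lem:boost}. The median $\hat f$ of $f_1,\ldots,f_{2r-1}$ is within $\eta$ of $f^*$ outside a fraction $(4\beta)^r=\alpha/4$ of the positions. Squared loss on $[0,1]$ is $2$-Lipschitz and at most one, so
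\[
L_2(\hat f,S)\le L_2(f^*,S)+2\eta+\alpha/4\le\opt(S)+\alpha.
\]

\stagelead{The code.}
As in \cite{zyw}, retain one original observation for each input in $\bigcup_tV_t$. For each retained input, in the stored order, record its grid value and the rounds that use it. This takes $O(L+r)=O(L)$ bits per input. These data and the well-order determine every $f_t$, and hence $\hat f$. On codes that never arise, the decoder returns a fixed member of $\F$.

We have $1/\beta\le16\alpha^{-1/r}$ and $\ln(2/\beta)=O(L/r)$. The total size is therefore
\[
O\bigl(r\cdot d\,\alpha^{-1/r}(L/r)^2\cdot L\bigr)=O\bigl(dL^3\alpha^{-1/\lceil T/2\rceil}\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:length}}
\begin{proof}
Let $C_2$ be the larger of the constants $C$ in Theorems~\ref{thm:lower} and~\ref{thm:upper}.

For the upper bound, take $r=\lceil5L/\ln K\rceil$ and $T=2r-1$. Then $\alpha^{-1/r}\le K^{1/5}$. Also $C_2L^3\le K^{4/5}$ for small $\alpha$, since $K\ge L^4$. Theorem~\ref{thm:upper} gives total size at most $Kd$.

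For the lower bound, $T^*\ge1$ suffices when $L<4\ln K$. Otherwise take $T=2\lfloor L/(4\ln K)\rfloor$, so that
\[
\frac L{4\ln K}\le T\le\frac L{2\ln K}.
\]
For small $\alpha$ and $d\ge4C_2\ln K$, Theorem~\ref{thm:lower} applies with $b=\lceil Kd\rceil$. It requires at least $dK^2/(C_2L^2)>Kd$ observations. Hence $T^*>T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}
Identity \eqref{eq:confuse} used the fact that each wrong concept errs exactly once. The next lemma removes that assumption without increasing the number of coordinates used.

\begin{lemma}[Two short tests]\label{lem:junta}
Let $\xi_1,\ldots,\xi_{2r}\in\{0,1\}^n$ be nonzero. There are Boolean functions $\psi_0,\psi_1$ on $\{0,1\}^n$, each depending on at most $r$ coordinates, such that $\psi_0(0)=0$, $\psi_1(0)=1$, and $\psi_0(\xi_t)=\psi_1(\xi_t)$ for all $t$.
\end{lemma}
\begin{proof}
Let $W$ be an inclusion-minimal set of coordinates that meets the support of every $\xi_t$. For each $i\in W$, some support meets $W$ only in $i$. So at most $2r-|W|$ supports meet $W$ more than once. Choose $U\subseteq W$ that meets all of these, with $|U|\le2r-|W|$. Split $W\setminus U$ as evenly as possible into $I_0$ and $I_1$. Each set $U\cup I_\sigma$ has at most $\lceil(|W|+|U|)/2\rceil\le r$ elements.

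If $\xi$ is nonzero on $U$, put $\psi_0(\xi)=\psi_1(\xi)=1$. Otherwise put
\[
\psi_0(\xi)=\ind{\xi\text{ is nonzero on }I_0},\qquad\psi_1(\xi)=\ind{\xi\text{ is zero on }I_1}.
\]
A vector $\xi_t$ that vanishes on $U$ has exactly one nonzero coordinate in $I_0\cup I_1$. The two functions therefore agree on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Theorem~\ref{thm:upper} gives $\theta_1\le1$. Theorem~\ref{thm:lower}, with $d=\lfloor L^2\rfloor$ and $b=\lceil1/\alpha\rceil$, gives $\theta_1\ge1/2$. Fix $r$. Since $\theta_{2r}\le\theta_{2r-1}$, it suffices to show that $\theta_{2r-1}\le\theta_1/r$ and $\theta_1\le r\theta_{2r}$.

Both reductions simulate $O_r(1)$ codes of size at most some $K$. Each observation in these codes is determined by at most $r$ original observations and $O_r(1)$ bits. We retain the original observations once and describe the simulated codes by pointers. The total size is $O_r((K+2)\ln(K+2))$, which does not affect exponents.

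\stagelead{From one member to $2r-1$.}
Put $\beta=1/\lceil4\alpha^{-1/r}\rceil$, so that the weights in Lemma~\ref{lem:boost} are integers. In round $t$, repeat observation $i$ exactly $w_t(i)$ times. Compress this sample with ensemble length one and accuracy $\beta/4$, and round the predictions to $\{0,1\}$. Each rounded error has squared loss at least $1/4$ before rounding. The error set $B_t$ thus has relative weight at most $\beta$.

By Lemma~\ref{lem:boost}, the majority of the $2r-1$ rounded predictors has loss at most $\alpha$. It has ensemble length $2r-1$. Finally, $\ln(4/\beta)=(1/r+o(1))L$, so dimension $L^A$ is at most $\ln^{A+1}(4/\beta)$ for small $\alpha$. This proves $\theta_{2r-1}\le\theta_1/r$.

\stagelead{From $2r$ members to one.}
Let $\F$ be binary, with VC dimension at most $d=L^A$. Extend each $f\in\F$ to inputs $(x_1,\ldots,x_r,\psi)$, where $\psi:\{0,1\}^r\to\{0,1\}$, by the value $\psi(f(x_1),\ldots,f(x_r))$. Any $M$ such inputs involve at most $rM$ original inputs. By the Sauer--Shelah lemma, the extended class has VC dimension $O_r(d)$.

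Given a realizable sample, apply Proposition~\ref{prop:net} with $\eta=1/2$ and $\beta=\alpha$. It gives a set $V$ of at most $n_0=Cd\alpha^{-1}\ln^2(2/\alpha)$ observations such that every member consistent with $V$ has loss at most $\alpha$. Form all extended inputs from $V$, with their induced labels. This realizable sample has length at most $N_1=2^{2^r}n_0^r$. Compress it with ensemble length $2r$ and accuracy $\alpha'=1/(3N_1)$.

Suppose no decoded member is consistent with $V$. Apply Lemma~\ref{lem:junta} to their error vectors on $V$. A function of at most $r$ error bits is a function of at most $r$ predictions, so $\psi_0$ and $\psi_1$ define two extended inputs. These inputs have labels zero and one, and each member takes the same value at both. The loss is then at least $1/(2N_1)>\alpha'$, a contradiction.

Some decoded member is therefore consistent with $V$. Sending its index gives a proper scheme with loss at most $\alpha$. We have $\ln(1/\alpha')=(r+o(1))L$, and the extended dimension is at most $\ln^{A+1}(1/\alpha')$ for small $\alpha$. Hence $\theta_1\le r\theta_{2r}$.
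\end{proof}

\end{document}
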